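# Ultrahigh Dimensional Joint Feature Screening via Anisotropic RKHS Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel screening methods examine one feature at a time, so they miss features that act only jointly. A natural remedy is to maximize the dependence measure over kernels on all $p$ features, with a free bandwidth for each. Existing bounds for this family require a sample size $n$ larger than $p$. We show that $n\gg\log p$ suffices as soon as the one-dimensional marginals are not concentrated. The bandwidths need no constraint or penalty, and the features may be arbitrarily dependent. For the kernels $\exp(-\sum_j w_j|x_j-x_j'|^q)$, the minimax error in estimating the resulting *sup*-HSIC is $\sqrt{\log p/n}$ when $q\le1$, the same as for marginal screening, and $(\log p/n)^{1/(2q)}$ when $1<q\le2$. As a consequence, ranking features by the weights fitted in kernel ridge regression has the sure screening property with no marginal signal condition, while keeping about $\sqrt{n/\log p}$ features. For the Laplace kernel, the required signal strength is minimax optimal.

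## 1 Introduction

In ultrahigh dimensional problems the number of features $p$ can be exponential in the sample size $n$, and most features must be discarded before a model is fitted. Sure independence screening (Fan and Lv, 2008) does this by ranking marginal correlations. Li et al. (2012) made the approach model-free using distance correlation. Balasubramanian et al. (2013) generalized it to *sup*-HSIC, the supremum of the Hilbert–Schmidt independence criterion over a family of kernels, which lets the data choose the kernel.

The guarantees for these procedures assume that every relevant feature is marginally dependent on the response. To get around this, Balasubramanian et al. (2013) proposed evaluating *sup*-HSIC on adaptively chosen groups of features. They left the analysis open, and remarked that multivariate evaluations are harder with few samples. They also observed that nothing singles out the exponent $q=1$ among the distances $|x-x'|^q$.

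Choosing a group of features and their bandwidths amounts to choosing one weight $w_j\ge0$ per feature. This is the automatic relevance determination family, which is standard for Gaussian processes and support vector machines (Neal, 1996, Chapelle et al., 2002). The usual analysis treats it as a family with $p$ parameters and gives errors of order $\sqrt{p/n}$ at best (Srebro and Ben-David, 2006, Sriperumbudur et al., 2009, Ying and Campbell, 2010). Such bounds say nothing in ultrahigh dimensions.

Our main contribution is to determine the statistical cost of this supremum. For $n^3\le p\le e^n$, the minimax error in estimating *sup*-HSIC over all weight vectors is as follows (Theorems 4.1 and 5.1).

| Condition on the features | $0<q\le1$ (Laplace: $q=1$) | $1<q\le2$ (Gaussian: $q=2$) |
|---|---|---|
| none | constant | constant |
| marginals not concentrated | $\sqrt{\log p/n}$ | $(\log p/n)^{1/(2q)}$ |
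| marginals and pairs not concentrated | $\sqrt{\log p/n}$ | $\sqrt{\log p/n}$ |

For continuous features, a rank transformation enforces the condition on the marginals. Searching over every subset and every choice of bandwidths is then statistically as cheap as marginal screening, for all designs, exactly when $q\le1$. We use this to prove sure screening under a conditional signal assumption in place of a marginal one (Theorem 4.2). The response space is arbitrary and no sparsity is assumed. A matching lower bound is given for the Laplace kernel (Theorem 5.2).

Logarithmic dependence on $p$ was known in two related settings. Cortes et al. (2010) proved it for convex combinations of $p$ kernels, whereas our family contains products of unbounded degree. Closest to our work, Liu and Ruan (2020) and Ruan et al. (2021) obtained it for weighted kernels with $w$ confined to an $\ell_1$ ball, whose radius enters the bounds. Jordan et al. (2021) showed that unpenalized weights in a box can become exactly sparse, for a fixed distribution and hence fixed $p$. To our knowledge, neither a bound for unconstrained weights with $p\gg n$ nor the transition at $q=1$ has appeared before.

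Section 2 introduces the kernels and Section 3 the screening procedure. Section 4 contains the upper bounds and Section 5 the lower bounds. The key lemma is proved in the appendix.

## 2 RKHS embeddings with one bandwidth per feature

Let $X\in[0,1]^p$, and let $Y$ take values in a Polish space, for instance a space of vectors, graphs or rankings. Fix a measurable kernel $\ell$ on the response space with $\ell(y,y)\le1$, separable RKHS $\mathcal G$ and feature map $\psi$. Fix $q\in(0,2]$. For $w\in[0,\infty)^p$, write $|w|=\sum_jw_j$ and
$$k_w(x,x')=\exp\Big(-\sum_{j=1}^pw_j|x_j-x_j'|^q\Big).$$
This kernel is positive definite. Denote its RKHS by $\mathcal H_w$ and its feature map by $\phi_w$.

Let $\mathbb P$ be the law of $(X,Y)$, and let $\mathbb P_n$ be the empirical measure of i.i.d. samples $(x^{(a)},y^{(a)})$, $a=1,\dots,n$. HSIC (Gretton et al., 2005) and its estimate are
$$\gamma_w=\|\mathbb P(\phi_w\otimes\psi)-\mathbb P\phi_w\otimes\mathbb P\psi\|,\qquad \widehat\gamma_w=\|\mathbb P_n(\phi_w\otimes\psi)-\mathbb P_n\phi_w\otimes\mathbb P_n\psi\|.$$
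We call $\gamma^*=\sup_w\gamma_w$ the *joint sup-HSIC*. Suprema and infima over $w$ always range over all of $[0,\infty)^p$.

## 3 Joint screening via RKHS embedding

Let $\mu(x)=\mathsf E[\psi(Y)\mid X=x]$, and write $\|f\|_2^2=\mathsf E\|f(X)\|_{\mathcal G}^2$. We measure the importance of feature $j$ by the loss from leaving it out:
$$\Delta_j=\|\mu-\mathsf E[\mu\mid X_{-j}]\|_2^2.$$
If $\ell$ is characteristic, then $\Delta_j=0$ exactly when $Y$ and $X_j$ are conditionally independent given the other features. Thus $\mathcal M=\{j:\Delta_j>0\}$ is the set of relevant features.

A maximizer of HSIC can omit relevant features even in the population (Liu and Ruan, 2024). We therefore choose the weights by the ridge criterion of Fukumizu et al. (2009) and Chen et al. (2017), in uncentered form and with the weights unconstrained.

Let $\mathcal F_w$ consist of the functions $f(x)=F\phi_w(x)$ with $F:\mathcal H_w\to\mathcal G$ Hilbert–Schmidt, and put $\|f\|_w=\|F\|_{HS}$. With $\mathbf K_w$ and $\mathbf L$ the Gram matrices, define
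$$J(w)=\min_{f\in\mathcal F_w}\big\{\mathbb P_n\|\psi(Y)-f(X)\|^2+\lambda\|f\|_w^2\big\}=\lambda\operatorname{trace}\big[(\mathbf K_w+n\lambda\mathbf I)^{-1}\mathbf L\big].$$
The procedure has two steps.

1. Find $\widehat w$ with $J(\widehat w)\le\inf_wJ(w)+\lambda$.
2. Let $\widehat{\mathcal M}$ index the $m$ largest coordinates of $\widehat w$, breaking ties arbitrarily.

### 3.1 Marginal and subset statistics as special cases

For a fixed response kernel, restricting $w$ to the $j$th axis gives the marginal *sup*-HSIC of feature $j$. Restricting it to multiples of the indicator of a set gives the statistic in the first iterative method of Balasubramanian et al. (2013). Fixing that multiple gives the criterion of Song et al. (2012). A bound that is uniform in $w$ covers all these evaluations at once, however adaptively they are chosen.

## 4 Theoretical analysis

Throughout, $2\le n\le p\le e^n$, the letter $C$ denotes absolute constants, and
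$$\tau=\frac{\log p}{n},\qquad\alpha=\min(1,1/q)\in[1/2,1].$$
For a constant $b\ge4$, consider the following assumptions.

**A1** $\ \Pr(|X_j-t|\le r)\le b(r+\tau)$ for all $j$, $t$ and $r\ge0$.

**A2** $\ \Pr(|X_i-s|\le r,\ |X_j-t|\le r)\le b(r^2+\tau)$ for all $i\ne j$, $s$, $t$ and $r\ge0$.

Assumption A1 holds for bounded marginal densities and places no restriction on the copula. Any real features with continuous marginals satisfy it, with an absolute $b$ and with high probability, after being ranked against an independent unlabeled sample (Appendix B). Assumption A2 is optional. Put
$$\delta=\tau^{\alpha/2}\ \text{ under A1},\qquad\delta=\tau^{1/2}\ \text{ under A1 and A2}.$$
In both cases $\tau\le\delta^2\le\delta$.

We use A1 through the following inequality, valid for all $x\in[0,1]^p$ and $w\ne0$:
$$\mathsf Ek_w(x,X)\le b(|w|^{-\alpha}+\tau).\tag{1}$$
To prove it, let $\zeta$ be an independent standard exponential variable. Since $u^q\ge u^{1/\alpha}$ on $[0,1]$ and $\mathsf E\zeta^\alpha\le1$,
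$$\mathsf Ee^{-T|x_j-X_j|^q}\le\Pr\big(|x_j-X_j|\le(\zeta/T)^\alpha\big)\le b(T^{-\alpha}+\tau).$$
By convexity, $k_w(x,X)\le\sum_j(w_j/T)e^{-T|x_j-X_j|^q}$ with $T=|w|$, which gives (1).

**Lemma 1.** *Let $Z(\psi)=\sup_w\|(\mathbb P_n-\mathbb P)(\phi_w\otimes\psi)\|$ and $Z(1)=\sup_w\|(\mathbb P_n-\mathbb P)\phi_w\|$. Assume A1, or A1 and A2. With probability at least $1-2/p$,*
$$\max\{Z(\psi),Z(1)\}\le C\sqrt b\,\delta.$$

The proof is in Appendix A. It writes $k_w$ as a mixture of products of the $p$ functions $1-|x_j-x_j'|^q$. There are at most $p^N$ products with $N$ factors, which costs $N\log p$ in a union bound. But every such product has a Gram matrix of operator norm at most about $nN^{-\alpha}$, whatever the dependence among the features. When $\alpha=1$ the two effects cancel at every degree $N$.

**Theorem 4.1.** *Assume A1, or A1 and A2. With probability at least $1-2/p$,*
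$$\sup_w|\widehat\gamma_w-\gamma_w|\le C\sqrt b\,\delta.$$
*The same bound holds for $|\sup_w\widehat\gamma_w-\gamma^*|$.*

*Proof.* The feature maps have norm at most one, so the triangle inequality gives
$$|\widehat\gamma_w-\gamma_w|\le Z(\psi)+Z(1)+\|(\mathbb P_n-\mathbb P)\psi\|.$$
Taking $w=0$ shows that the last term is at most $Z(\psi)$. Now apply Lemma 1. □

Two extensions are immediate. First, the squared norms in Lemma 1 are linear in the kernel, so the theorem holds uniformly over all mixtures of the $k_w$. For $q'\le q$, the function $e^{-|t|^{q'}}$ is a scale mixture of $e^{-|t|^q}$. Each feature may therefore have its own exponent in $(0,q]$, also chosen from the data. For $q=2$ the mixtures include anisotropic Matérn kernels.

Second, suppose $Y\in[0,1]^d$ and its coordinates also satisfy A1. Applying the bound on $Z(1)$ to the vector $(X,Y)$ allows a free bandwidth for every response coordinate too. The rate is $\tau^{\alpha/2}$ with $p+d$ in place of $p$, so both dimensions may be exponential in $n$.

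### 4.1 Sure screening and the cardinality of $\widehat{\mathcal M}$

Define the best regularized approximation error over the whole family by
$$\mathcal E(\lambda)=\inf_w\inf_{f\in\mathcal F_w}\big\{\|f-\mu\|_2^2+2\lambda(1+\|f\|_w^2)\big\}.$$

**Theorem 4.2.** *Assume A1, or A1 and A2. Let $\lambda\ge C_0b\delta$ for a sufficiently large absolute constant $C_0\ge12$, and let $m\ge\delta^{-1/\alpha}$. On the event of Lemma 1, the ridge estimate $\widehat f$ at $\widehat w$ satisfies*
$$\|\widehat f-\mu\|_2^2+\frac\lambda3\|\widehat f\|_{\widehat w}^2\le\mathcal E(\lambda),\tag{2}$$
*and*
$$\{j:\Delta_j>2\mathcal E(\lambda)\}\subseteq\widehat{\mathcal M}.$$

*Proof.* Put $z=\lambda/3$. By the choice of $C_0$, both $Z(\psi)$ and $Z(1)$ are at most $z$.

For $f=F\phi_w$, let $Q_f=\|f(X)\|^2-2\langle f(X),\psi(Y)\rangle$. Then $\mathbb PQ_f=\|f-\mu\|_2^2-\|\mu\|_2^2$, and
$$Q_f=\langle F^*F,\phi_w\otimes\phi_w\rangle_{HS}-2\langle F,\psi\otimes\phi_w\rangle_{HS}.$$
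The map $\phi_w\otimes\phi_w$ has kernel $k_w^2=k_{2w}$, which belongs to our family. Since $\|F^*F\|_{HS}\le\|F\|_{HS}^2$,
$$|(\mathbb P_n-\mathbb P)Q_f|\le z\|f\|_w^2+2z\|f\|_w\le2z\|f\|_w^2+z.$$
The definition of $\widehat w$ gives, for every $w$ and $f\in\mathcal F_w$,
$$\mathbb P_nQ_{\widehat f}+3z\|\widehat f\|_{\widehat w}^2\le\mathbb P_nQ_f+3z\|f\|_w^2+3z.$$
Combining the last two displays yields
$$\|\widehat f-\mu\|_2^2+z\|\widehat f\|^2_{\widehat w}\le\|f-\mu\|_2^2+5z\|f\|_w^2+5z,$$
which proves (2).

Now write $w=\widehat w$ and $\widehat f=F\phi_w$, and fix $j\notin\widehat{\mathcal M}$. Let $x^0$ and $w^0$ denote $x$ and $w$ with the $j$th coordinate set to zero. Then $|w^0|\ge mw_j$. The function $g(x)=\widehat f(x^0)$ does not depend on $x_j$, and $\widehat f-g=F\chi$ with $\chi(x)=\phi_w(x)-\phi_w(x^0)$.

If $w_j=0$ then $\chi=0$. Otherwise, the product form of $k_w$ shows that $\langle\chi(x),\chi(x')\rangle$ equals $k_{w^0}(x,x')$ times an inner product of two vectors, each of squared norm at most $2(1-e^{-w_j})$. By (1) and $\min(1,w_j)\le w_j^\alpha$,
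$$\sup_x\mathsf E|\langle\chi(x),\chi(X)\rangle|\le2b\min(1,w_j)\big((mw_j)^{-\alpha}+\tau\big)\le2b(m^{-\alpha}+\tau)\le z.$$
The operator $\mathsf E[\chi\otimes\chi]$ has the same norm as the integral operator with kernel $\langle\chi(x),\chi(x')\rangle$. By the Schur test this norm is at most $z$, so $\|\widehat f-g\|_2^2\le z\|\widehat f\|_w^2$. Therefore
$$\Delta_j\le\|\mu-g\|_2^2\le2\|\widehat f-\mu\|_2^2+2z\|\widehat f\|_w^2\le2\mathcal E(\lambda).\qquad\square$$

Under A1 alone, it suffices to keep $m=\lceil\sqrt{n/\log p}\,\rceil$ features. To interpret the signal condition, let $b$ be fixed and take $\lambda=C_0b\delta$.

Suppose first that $\|\mu\|_w$ is bounded for some $w$, which may have any number of nonzero entries. If $q\le1$ or A2 holds, then $\mathcal E(\lambda)=O(\sqrt{\log p/n})$. So when $\min_{j\in\mathcal M}\Delta_j\ge cn^{-s}$, sure screening holds for $\log p=o(n^{1-2s})$. This has the form of the usual guarantee, with the conditional quantity $\Delta_j$ in place of a marginal one.

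Smoothness is not needed for consistency. Suppose $Y$ depends on a fixed finite set of features, whose joint law with $Y$ is fixed. Universality of the kernel then gives $\mathcal E(\lambda)\to0$ whenever $\log p=o(n)$. An example is $Y=\prod_{j\le3}\operatorname{sign}(X_j-1/2)$ with independent uniform features and $\ell(y,y')=yy'$. Every marginal HSIC vanishes, yet $\Delta_j=1$ for $j\le3$, and all three features are retained with probability tending to one.

### 4.2 Screening redundant features

When features duplicate one another, every $\Delta_j$ may vanish. The goal is then a small set that carries the information in all of them. Sampling from the fitted weights achieves this. The argument is a version of Maurey's empirical method, which Ruan et al. (2021) used for bounded weights.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $S$ consist of $m\ge\delta^{-2/\alpha}$ independent draws from the distribution $\widehat w/|\widehat w|$, with $S$ empty if $\widehat w=0$. On the event of Lemma 1,*
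$$\mathsf E_S\|\mu-\mathsf E[\mu\mid X_S]\|_2^2\le2\mathcal E(\lambda).$$

*Proof.* If $\widehat w=0$, then $\widehat f$ is constant and (2) suffices. Otherwise put $w=\widehat w$, $T=|w|$ and $\beta=T/m$. Let $w'$ place weight $\beta$ on each draw, so that $|w'|=T$.

Suppose $\beta\le1/4$. Fix $x,x'$ and write $k_w(x,x')=e^{-D}$ and $k_{w'}(x,x')=e^{-D'}$. Jensen's inequality gives $\mathsf E_Se^{-D'}\ge e^{-D}$. Since $e^{-2\beta u}\le1-2\beta(1-\beta)u$ on $[0,1]$, independence of the draws gives $\mathsf E_Se^{-2D'}\le e^{-2(1-\beta)D}$. Hence
$$\mathsf E_S(k_w-k_{w'})^2\le e^{-2(1-\beta)D}-e^{-2D}\le2\beta De^{-3D/2}\le2\beta k_w.$$
If $\beta>1/4$, use $(k_w-k_{w'})^2\le k_w+k_{w'}$ instead.

Let $\eta$ be the $L^2(\mathbb P^X\otimes\mathbb P^X)$ norm of $k_w-k_{w'}$. Apply (1), using $\beta\le\beta^\alpha$ in the first case and $T>m/4$ in the second. This gives
$$\mathsf E_S\eta^2\le8b(m^{-\alpha}+\tau)\le16b\delta^2,$$
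so $\mathsf E_S\eta\le\lambda/3$.

Let $\Pi=I-\mathsf E[\,\cdot\mid X_S]$, and let $\mathcal T_w$ be the integral operator of $k_w$ on $L^2(\mathbb P^X)$. Since $\Pi\mathcal T_{w'}\Pi=0$, we have $\|\Pi\mathcal T_w\Pi\|\le\eta$. It follows that $\|\Pi u\|_2^2\le\eta\|u\|_{\mathcal H_w}^2$ for every $u\in\mathcal H_w$. Summing over an orthonormal basis of $\mathcal G$ gives $\|\Pi\widehat f\|_2^2\le\eta\|\widehat f\|_w^2$. Thus
$$\|\Pi\mu\|_2^2\le2\|\widehat f-\mu\|_2^2+2\eta\|\widehat f\|_w^2.$$
Take the expectation over $S$ and use (2). □

## 5 Lower bounds

In this section $Y\in\{-1,1\}$, $\ell(y,y')=yy'$ and $n^3\le p\le e^n$, and $p$ exceeds a large absolute constant. All constructions use the standard second moment method (Ingster and Suslina, 2003) in the following form.

**Lemma 2.** *Let $T\le n$ and $R=\lfloor(p-1)/T\rfloor$. Let $g_{t,r}$, for $t\in[T]$ and $r\in[R]$, be orthogonal functions of a random element $W$, with $\mathsf Eg_{t,r}^2=v\le\tau/6$. Suppose that $\mu_\rho=\sum_tg_{t,\rho_t}$ is bounded by one in absolute value for every $\rho\in[R]^T$. Under $\mathbb P_0$ let $Y$ be a fair sign independent of $W$, and under $\mathbb P_\rho$ let $\mathsf E[Y\mid W]=\mu_\rho$. Then the total variation distance between $\mathbb P_0^n$ and the average of the $\mathbb P_\rho^n$ is at most $1/10$.*

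*Proof.* The likelihood ratio of one observation is $1+Y\mu_\rho(W)$. For independent uniform $\rho,\rho'$, the number $O$ of agreeing coordinates is binomial with parameters $T$ and $1/R$. So the $\chi^2$ divergence of the mixture satisfies
$$1+\chi^2=\mathsf E(1+vO)^n\le\mathsf Ee^{nvO}\le\exp(Te^{nv}/R)\le\exp(4p^{-1/6}),$$
where we used $e^{nv}\le p^{1/6}$, $R\ge p/(4T)$ and $T\le p^{1/3}$. Total variation is at most $\sqrt{\chi^2}/2$. □

Below, $X$ is always a function of $W$, and $TR$ of its coordinates are labeled by the pairs $(t,r)$.

### 5.1 Estimating the joint *sup*-HSIC

**Theorem 5.1.** *For each $q\in(0,2]$ there is $c>0$ with the following property. In each case below, every estimator of $\gamma^*$ has error at least $\epsilon$, with probability at least $2/5$, under some distribution of the stated kind.*

*(a) Independent uniform features, with $\epsilon=c\sqrt\tau$.*

*(b) Features with uniform marginals, with $\epsilon=c\tau^{\alpha/2}$.*

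*(c) Binary features, with $\epsilon=c$.*

The class in (a) satisfies A1 and A2, and the class in (b) satisfies A1. So both rates in Theorem 4.1 are minimax, and by (c) the assumption A1 cannot simply be dropped.

*Proof.* Under $\mathbb P_0$ we have $\gamma^*=0$. By Lemma 2 it suffices to arrange $\gamma^*\ge2\epsilon$ under every $\mathbb P_\rho$. In each construction $\mathsf EY=0$, so $\gamma_w^2=\mathsf E[YY'k_w(X,X')]$, where primes denote an independent copy.

(a) Take $W=X$, $T=1$ and $g_{1,r}=\sqrt{\tau/6}\,h(X_r)$, where $h(x)=2x-1$. If $w$ is the indicator of the active feature, then
$$\gamma_w^2=\frac\tau6\int_0^1\!\!\int_0^1h(x)h(x')e^{-|x-x'|^q}\,dx\,dx'.$$
The integral is positive because $e^{-|t|^q}$ has a positive Fourier transform.

(b) Put $T=\lceil6/\tau\rceil$, so that $T\le n$ and $T\le7/\tau$. Part (a) covers $q\le1$. It also covers bounded $T$, since $\tau$ is then bounded below. So assume that $q>1$ and that $T$ exceeds a large constant.

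Let $W$ consist of independent variables: $U$ uniform on $[0,1]$, a fair bit $B$, an index $G$ uniform on $[T]$, and fair signs $\xi_1,\dots,\xi_R$. With $\oplus$ denoting addition modulo two, set
$$A_{t,r}=1\{G=t,\ \xi_r=1\},\qquad X_{t,r}=\frac{U+(B\oplus A_{t,r})}2,\qquad g_{t,r}=1\{G=t\}\,\xi_r.$$
Set the remaining features equal to $(U+B)/2$. Every feature is uniform on $[0,1]$, and Lemma 2 applies with $v=1/T$.

Under $\mathbb P_\rho$, the response $Y=\xi_{\rho_G}$ is a fair sign independent of $(U,B,G)$. Let $w$ be the indicator of the $T$ features $(t,\rho_t)$. These features all equal $(U+B)/2$, except that the $G$th has its bit flipped when $Y=1$. Put $d=(U+B-U'-B')/2$. At least $T-2$ of these coordinates of $X-X'$ equal $d$, so $k_w(X,X')\le e^{-(T-2)|d|^q}$. We split $\gamma_w^2$ over three events.

*The event $B\ne B'$.* Here $2|d|$ is a sum of two independent uniform variables, so $\Pr(|d|\le r\mid B\ne B')\le2r^2$. Arguing with $\zeta$ as for (1), this event contributes at most $4(T-2)^{-2\alpha}$ in absolute value.

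*The event $B=B'$, $|d|>1/8$.* This contributes at most $e^{-(T-2)/64}$ in absolute value.

*The event $B=B'$, $|d|\le1/8$.* Put $a_\pm=\exp(|d|^q-|d\pm1/2|^q)$, and note that $a_\pm\le e^{-1/32}$. A flip in $X$ multiplies the kernel by one of $a_\pm$, and a flip in $X'$ multiplies it by the other. If both flips occur in the same coordinate, they cancel. So the conditional mean of $YY'k_w(X,X')$ given $U,U',B,B'$ is
$$\frac{e^{-T|d|^q}}4\Big[1-a_+-a_-+\Big(1-\frac1T\Big)a_+a_-+\frac1T\Big]\ge\frac{e^{-T|d|^q}}4(1-a_+)(1-a_-).$$
This is positive throughout the event. It is at least an absolute constant on the part where $|d|\le T^{-\alpha}/8$, which has probability at least $T^{-\alpha}/8$.

Altogether, for an absolute $c_1>0$ and large $T$,
$$\gamma_w^2\ge c_1T^{-\alpha}-4(T-2)^{-2\alpha}-e^{-(T-2)/64}\ge\frac{c_1}2(\tau/7)^\alpha.$$

(c) Use the same $T$, $W$, $g_{t,r}$ and $w$, but take $X_{t,r}=A_{t,r}$ and set the other features to zero. The calculation for the third event applies with $d=0$ and $a_\pm=1/e$. It gives $\gamma_w^2\ge(1-1/e)^2/4$ for every $q$ and $T$. □

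The weights in this proof are indicator vectors. The lower bounds therefore hold already for maximizing HSIC over subsets with a fixed bandwidth.

### 5.2 The signal needed for screening

For the Laplace kernel and bounded $\|\mu\|_w$, Theorem 4.2 retains every feature whose importance exceeds a constant times $\sqrt\tau$. No procedure can improve this order, even if it may keep half of the features.

**Theorem 5.2.** *Let $q=1$, and let $\widehat S$ be any procedure that selects at most $p/2$ features. There are a distribution with independent uniform features, a weight vector $w$ and an index $j$ such that*
$$\|\mu\|_w^2\le30,\qquad\Delta_j\ge\sqrt\tau/18,\qquad\Pr(j\in\widehat S)\le3/5.$$

*Proof.* Take $W=X$. Some $j$ is selected with probability at most $1/2$ under $\mathbb P_0$. Put $T=\lceil\tau^{-1/2}\rceil$, label $TR$ of the other features by pairs, and set
$$g_{t,r}=h(X_j)h(X_{t,r})/T.$$
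Lemma 2 applies with $v=1/(9T^2)$, so $j$ is selected with probability at most $3/5$ under some $\mathbb P_\rho$. For this distribution, $\Delta_j=\|\mu\|_2^2=1/(9T)\ge\sqrt\tau/18$.

It remains to bound the norm. Write $\succeq$ for the positive semidefinite order on kernels. By Jensen's inequality,
$$\kappa_i(x,x'):=1-|x_i-x_i'|=\frac12+\frac12\int_0^1\operatorname{sign}(x_i-u)\operatorname{sign}(x_i'-u)\,du\succeq\frac12h(x_i)h(x_i').$$
Give weight $1$ to feature $j$ and weight $1/T$ to each feature $(t,\rho_t)$. Then $k_w=e^{-2}\exp(\sum_iw_i\kappa_i)$. Expanding the exponential and using the Schur product theorem,
$$k_w\succeq\frac{e^{-2}}T\sum_t\kappa_j\kappa_{(t,\rho_t)}\succeq\frac{e^{-2}}4\,\mu\otimes\mu.$$
Hence $\mu\in\mathcal H_w$ with $\|\mu\|_w^2\le4e^2<30$. □

## 6 Discussion

Tuning one bandwidth per feature requires only a logarithmic number of samples, provided that no single feature is concentrated. The exponent $q=1$ is the largest for which this holds at the marginal screening rate under every dependence structure. In this setting, examining features one at a time saves computation but does not reduce the order of the estimation error.

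Our results are statistical. Minimizing $J$ is a nonconvex problem that contains sparse noisy parity, and we claim no efficient algorithm for it. Theorem 4.1 applies to the output of any search heuristic. Theorems 4.2 and 4.3 do too, once any further optimization error is added to $\mathcal E(\lambda)$. We also do not claim that the threshold in Theorem 4.2 is optimal for $q>1$ under A1 alone.

## Appendix A: Proof of Lemma 1

We bound $Z(\psi)$, since $Z(1)$ is the case $\ell\equiv1$. The mixture in Step 1 is related to the random binning representation of the Laplace kernel (Rahimi and Recht, 2007). That a large weight makes the kernel operator small was used, in fixed dimension, by Li and Ruan (2025).

**Step 1: reduction to products.** Let $\kappa_j(x,x')=1-|x_j-x_j'|^q\in[0,1]$. For a vector $\nu$ of nonnegative integers, put $\kappa^\nu=\prod_j\kappa_j^{\nu_j}$, with $0^0=1$. These functions need not be positive definite. If the $\nu_j$ are independent Poisson variables with means $w_j$, then
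$$k_w=\mathsf E_\nu\kappa^\nu.\tag{3}$$
Let $M_\nu$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\kappa^\nu(x^{(a)},x^{(a')})\,\ell(y^{(a)},y^{(a')})$. Let $\varepsilon$ be a vector of independent fair signs, and let $\circ$ denote the entrywise product. Symmetrization, Jensen's inequality and (3) give
$$(\mathsf EZ(\psi))^2\le\frac4{n^2}\mathsf E\sup_w\varepsilon^\top(\mathbf K_w\circ\mathbf L)\varepsilon\le\frac4{n^2}\Big(n+\mathsf E\sup_\nu|\varepsilon^\top M_\nu\varepsilon|\Big).\tag{4}$$
The suprema over $w$ are measurable by continuity in $w$.

**Step 2: a weighted union bound.** Condition on the data and put
$$r_\nu=\max_a\sum_{a'\ne a}\kappa^\nu(x^{(a)},x^{(a')})\le n.$$
Then $\|M_\nu\|_{op}\le r_\nu$ and $\|M_\nu\|_F^2\le nr_\nu$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a matrix $M$ with zero diagonal and $t>0$,
$$\Pr\Big(|\varepsilon^\top M\varepsilon|>C\big(\|M\|_F\sqrt t+\|M\|_{op}\,t\big)\Big)\le2e^{-t}.$$
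Hence $|\varepsilon^\top M_\nu\varepsilon|\le C(n+r_\nu t)$ with probability at least $1-2e^{-t}$. The bound $|\varepsilon^\top M_\nu\varepsilon|\le nr_\nu$ holds always.

Let $\Lambda_\nu\ge0$ satisfy $\sum_\nu e^{-\Lambda_\nu}\le2$. Take $t=\Lambda_\nu+u$, apply a union bound over $\nu$, and integrate over $u>0$. This gives
$$\mathsf E_\varepsilon\sup_\nu|\varepsilon^\top M_\nu\varepsilon|\le C\Big(n+\sup_\nu r_\nu\min(\Lambda_\nu,n)\Big).\tag{5}$$

**Step 3: row sums.** If $S$ is a sum of independent $[0,1]$-valued variables, then $\mathsf Ee^S\le e^{2\mathsf ES}$. So $\Pr(S>2\mathsf ES+6\log p)\le p^{-6}$.

Since $\kappa_j^N\le e^{-N|x_j-x_j'|^q}$, inequality (1) gives $\mathsf E\kappa_j^N(x,X)\le b(N^{-\alpha}+\tau)$. Apply the tail bound conditionally on $x^{(a)}$, for the at most $p^4$ triples $(a,j,N)$ with $1\le N\le n^2$. With probability at least $1-p^{-2}$,
$$\sum_{a'\ne a}\kappa_j^N(x^{(a)},x^{(a')})\le Cbn(N^{-\alpha}+\tau)\quad\text{for all }a,\ j\text{ and }N\ge1.\tag{6}$$
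The case $N>n^2$ follows by monotonicity in $N$, because $n^{-2\alpha}\le1/n\le2\tau$.

Under A2, let $i\ne j$ and $V=\max(|x_i-X_i|,|x_j-X_j|)$. Then
$$\mathsf E(\kappa_i\kappa_j)^N(x,X)\le\mathsf Ee^{-NV^2}=\Pr\big(V\le\sqrt{\zeta/N}\big)\le b(N^{-1}+\tau).$$
The same argument, now with $N\le n$ in the union bound, shows that with probability at least $1-p^{-2}$,
$$\sum_{a'\ne a}(\kappa_i\kappa_j)^N(x^{(a)},x^{(a')})\le Cbn(N^{-1}+\tau)\quad\text{for all }a,\ i\ne j\text{ and }N\ge1.\tag{7}$$

**Step 4: the bound under A1.** Take $\Lambda_\nu=|\nu|\log(2p)$. At most $p^N$ vectors have $|\nu|=N$, so $\sum_\nu e^{-\Lambda_\nu}\le2$. For $|\nu|=N\ge1$, the weighted AM–GM inequality gives
$$\kappa^\nu\le\sum_j\frac{\nu_j}N\kappa_j^N.$$
Thus $r_\nu\le Cbn(N^{-\alpha}+\tau)$ by (6). Also $\min(\Lambda_\nu,n)\le2n\min(N\tau,1)$, and $\min(N\tau,1)\le(N\tau)^\alpha$. Therefore
$$r_\nu\min(\Lambda_\nu,n)\le Cbn^2(\tau^\alpha+\tau)\le Cbn^2\tau^\alpha.$$
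For $\nu=0$ the left side is zero.

**Step 5: the bound under A1 and A2.** Let $\nu_*$ be the largest entry of $\nu$, and let $N'=|\nu|-\nu_*$. Take
$$\Lambda_\nu=(N'+1)\log(2p)+2\log(\nu_*+1).$$
At most $p^{N'+1}$ vectors have a given pair $(\nu_*,N')$, so $\sum_\nu e^{-\Lambda_\nu}\le\pi^2/6<2$.

Suppose $N'\ge1$. Sort the nonzero entries of $\nu$ in decreasing order and assign them alternately to two groups. The group totals satisfy $N_1\ge N_2\ge N'/2$. Applying AM–GM within each group bounds $\kappa^\nu$ by a convex combination of the functions $(\kappa_i\kappa_j)^{N_2}$ with $i\ne j$. By (7),
$$r_\nu\le Cbn\big((N'+1)^{-1}+\tau\big).$$
This also holds trivially when $N'=0$. Keeping only the factor with the largest exponent and using (6) gives a second bound,
$$r_\nu\le Cbn\big((\nu_*+1)^{-1/2}+\tau\big).$$
Use the first bound for the first term of $\Lambda_\nu$ and the second bound for the second term, truncating each term at $n$. This gives
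$$r_\nu\min(\Lambda_\nu,n)\le Cbn\big(\log(2p)+1+n\tau\big)\le Cbn^2\tau.$$

**Step 6: conclusion.** In either case the right side of (5) is at most $Cbn^2\delta^2$, except on a set of samples of probability at most $2p^{-2}$. On that set, $|\varepsilon^\top M_\nu\varepsilon|\le n^2$ for all $\nu$. Since $p^{-2}\le1/n\le2\delta^2$, inequality (4) yields $\mathsf EZ(\psi)\le C\sqrt b\,\delta$.

Changing one observation changes $Z(\psi)$ by at most $2/n$. By McDiarmid's inequality, $Z(\psi)\le\mathsf EZ(\psi)+\sqrt{2\tau}$ with probability at least $1-1/p$. A union bound over $Z(\psi)$ and $Z(1)$ completes the proof. □

## Appendix B: The rank transformation

Let $X\in\mathbb R^p$ have continuous marginals. Let $\widehat F_j$ be the empirical distribution function of feature $j$ in an independent sample of size $n$. Given that sample, $\widehat F_j(X_j)$ takes the values $0,1/n,\dots,1$ with probabilities equal to the spacings of $n$ independent uniform points.

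Divide the spacings into consecutive blocks of $k=\lceil\log p\rceil$, the last possibly shorter. If $Ck/n<1$, a given block has mass above $Ck/n$ with probability at most $\Pr(\mathrm{Bin}(n,Ck/n)<k)$. For large $C$ this is at most $p^{-3}$, by the Chernoff bound. If $Ck/n\ge1$ there is nothing to prove.

There are at most $2p^2$ blocks over all features. So with probability at least $1-2/p$, every block has mass at most $Ck/n$. An interval of radius $r$ meets at most $(2nr+1)/k+2$ blocks, and so has mass at most $C(r+\tau)$. Hence the transformed features $\widehat F_j(X_j)$ satisfy A1 with an absolute constant, and the results of Section 4 apply to them conditionally on the auxiliary sample.
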